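# LIPSCHITZ STABILITY OF OBSTACLE-TYPE EVOLUTION VARIATIONAL INEQUALITIES: HALF A TIME DERIVATIVE AND POROUS OBSTACLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be the solution map of an evolution variational inequality (EVI) in a Gelfand triple $V\hookrightarrow H\hookrightarrow V^*$, with a symmetric, coercive, T-monotone operator and a time-independent unilateral constraint. Lipschitz estimates with half a time derivative are known to hold for the Signorini problem and to fail for the classical obstacle problem. We locate the dividing line: $S$ is Lipschitz from $L^2(0,T;V^*)$ to $H^{1/2}(0,T;H)$ if and only if the lineality space of the admissible set satisfies an interpolation inequality. In this case, $S$ is also Hadamard directionally differentiable between these spaces, and a linearized EVI determines its derivatives uniquely. For the heat equation with an obstacle on a compact set $E$, the criterion is a spectral form of porosity of $E$. In one space dimension it is ordinary porosity, and it is necessary even for data in $L^2(0,T;H)$. We further prove that $S$ is not Lipschitz from $L^2(0,T;H)$ to $H^s(0,T;H)$ for any $s>1/2$ unless the constraint is absent.

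**Key words.** Evolution variational inequality, thin obstacle, Signorini problem, Lipschitz stability, Hadamard directional differentiability, porous set

**AMS subject classifications.** 35B30, 35K85, 49J40, 49K40

**1. Introduction.** We study the dependence on $u$ of the solution $y=S(u)$ of

$$
\left.\begin{aligned}
&y\in L^2(0,T;V)\cap H^1(0,T;H),\quad y\in K\text{ a.e.},\quad y(0)=y_0,\\
&\int_0^T\langle y'+Ay-u,\,v-y\rangle\,dt\ge0\quad\forall v\in L^2(0,T;V),\ v\in K\text{ a.e.},
\end{aligned}\right\}\tag{P}
$$

where $K$ is a unilateral constraint set and $A$ is symmetric, coercive and T-monotone (Assumption 2.1). For $0<s\le1$, we ask whether there is a constant $L$ such that, for all $u_1,u_2\in L^2(0,T;H)$,

$$\|S(u_1)-S(u_2)\|_{H^s(0,T;H)}\le L\|u_1-u_2\|_{L^2(0,T;H)},\tag{L$_s$}$$

or even, with the data norm of the energy estimate,

$$\|S(u_1)-S(u_2)\|_{H^s(0,T;H)}\le L\|u_1-u_2\|_{L^2(0,T;V^*)}.\tag{L$^*_s$}$$

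Two cases are known, with opposite outcomes. For a constraint on the boundary of the domain, Jarušek, Krbec, Rao and Sokołowski [9] obtained a Lipschitz estimate with $s=1/2$ and used it to characterize the directional derivatives of $S$. For a constraint in the whole domain, Christof [4, Section 3] showed that the derivatives can jump in time. Then $(\mathrm L_{1/2})$ fails, and the weakly formulated linearized EVI can have infinitely many solutions. This contrast raises a question:

*How thin must an obstacle be for half a time derivative to be stable, and can a sufficiently thin obstacle give more?*

Our answers are as follows.

- $(\mathrm L^*_{1/2})$ holds if and only if $K$ satisfies the stationary inequality (T) below. If it does, $S$ is directionally differentiable in the norm of $L^2(0,T;V)\cap H^{1/2}(0,T;H)$ (Theorems 2.3 and 4.3).
- For $s>1/2$, $(\mathrm L_s)$ holds only if $K=V$. In particular, the exponent in [9] is optimal.
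- For $A=-\Delta+1$ on a bounded Lipschitz domain and an obstacle on a compact set $E$, (T) means that $\lambda_1(B_r\setminus E)\le Cr^{-2}$ for all balls $B_r$ in the domain (Theorem 6.2).
- On an interval, $(\mathrm L_{1/2})$ and $(\mathrm L^*_{1/2})$ are both equivalent to the porosity of $E$ (Theorem 6.4). They hold for the middle-thirds Cantor set and fail for the countable set $\{0\}\cup\{1/n\}$. In three dimensions, the two estimates are not equivalent (Example 6.5).

The differentiability theory of [4] has since been extended to quasi-variational inequalities [1, 5] and to bilateral constraints [3]. These works use spaces without temporal smoothness, and the introduction of [3] still presents boundary constraints as the case accessible to the elliptic methods of [7, 12]. Regularity results for the time derivative of a single solution, such as [13], do not give Lipschitz estimates for differences. To our knowledge, neither the intermediate constraints nor the optimality of $s=1/2$ for thin obstacles has been studied.

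Our positive results use familiar tools: the Fourier transform in time [10] and the polyhedricity argument of [7, 9, 12, 15]. The main new parts are the converse statements and their geometric form. The eigenvalue in our criterion can be expressed through capacities [11], and porosity also appears as a hypothesis in the interpolation theory of Sobolev spaces with partially vanishing traces [2].

Section 2 fixes the setting and states the main theorem. Section 3 constructs a counterexample for every constraint violating (T). Section 4 contains the positive results, Section 5 treats $s>1/2$, and Section 6 deals with porosity. Section 7 lists open questions.

**2. Setting and Preliminaries.** We work in the setting of [4].

ASSUMPTION 2.1 (Standing Assumptions).

- (i) $H$ is the $L^2$-space of a complete measure space, and $V$ is a separable Hilbert space embedded continuously and densely in $H$. The map $v\mapsto v^+:=\max(0,v)$ is continuous from $V$ to $V$.
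- (ii) $A:V\to V^*$ is linear, continuous, symmetric and coercive, and $\langle Av,v^+\rangle\ge\langle Av^+,v^+\rangle$ for all $v\in V$.
- (iii) $K\subset V$ is closed and convex, and $v+z^+\in K$ and $\min(v,\tilde v)\in K$ for all $v,\tilde v\in K$ and $z\in V$.
- (iv) $T>0$ and $y_0\in K$.

We write $v^-:=\min(0,v)$ and use the norm $\|v\|_V^2:=\langle Av,v\rangle$, for which (ii) gives $\|v^\pm\|_V\le\|v\|_V$. We fix $a_0>0$ with $\|v\|_V^2\ge a_0\|v\|_H^2$. The interval $(0,T)$ is omitted in $L^2(V)$, $H^s(H)$, etc., and $H^s(H)$ carries the Slobodeckij norm for $s<1$.

For $z\in L^2(V)\cap H^1(V^*)$, approximation by smooth functions gives $\frac{d}{dt}\|z^\pm\|_H^2=2\langle z',z^\pm\rangle$. Testing with negative parts shows that $A^{-1}$, $e^{-tA}$ and

$$Uf(t):=\int_{-\infty}^te^{-(t-r)A}f(r)\,dr,\qquad f\in L^2(\mathbb R;V^*),$$

preserve non-negativity. By [4, Theorem 2.3], (P) has a unique solution for every $u\in L^2(H)$.

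DEFINITION 2.2. *The recession cone and the lineality space of $K$ are*
$$K_\infty:=\bigcap_{R>0}R^{-1}(K-y_0),\qquad V_0:=K_\infty\cap(-K_\infty)=\{z\in V\mid K+\mathbb Rz\subset K\}.$$
*Put $|v|_0:=\sup\{(v,z)_H\mid z\in V_0,\ \|z\|_V\le1\}$. We call the constraint* thin *if there is a $\kappa>0$ with*
$$\|v\|_H^2\le\kappa\,\|v\|_V\,|v|_0\qquad\forall v\in V.\tag{T}$$

For $K=V$, (T) is the inequality $\|v\|_H^2\le\|v\|_V\|v\|_{V^*}$. For the classical obstacle problem, $V_0=\{0\}$ and (T) fails.

**THEOREM 2.3** (Main Result). *Let Assumption 2.1 hold.*

- (i) *For $s<1/2$, $(\mathrm L_s^*)$ always holds.*
- (ii) *$(\mathrm L^*_{1/2})$ holds if and only if the constraint is thin. In this case, $S$ extends to a Lipschitz continuous and Hadamard directionally differentiable map $L^2(V^*)\to L^2(V)\cap H^{1/2}(H)$.*
- (iii) *For $1/2<s\le1$, $(\mathrm L_s)$ holds if and only if $K=V$.*

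The proof occupies Sections 3–5 and uses three conventions.

*Data in $L^2(V^*)$.* Suppose that $y_1,y_2\in L^2(V)\cap H^1(V^*)$ satisfy (P), apart from the $H^1(H)$-regularity, with data $u_1,u_2\in L^2(V^*)$. Testing each inequality with the other solution gives, for $w=y_1-y_2$,

$$\tfrac12\|w(t)\|_H^2+\int_0^t\|w\|_V^2\,dr\le\int_0^t\langle u_1-u_2,w\rangle\,dr.\tag{2.1}$$

Hence $S$ extends to a Lipschitz map $L^2(V^*)\to L^2(V)\cap C([0,T];H)$. The extension satisfies (2.1), is causal, and agrees with any solution in $L^2(V)\cap H^1(V^*)$. Since variations in $V_0$ are admissible with both signs, $y=S(u)$ satisfies

$$\tfrac{d}{dt}(y,z)_H=\langle u-Ay,z\rangle\qquad\forall z\in V_0.\tag{2.2}$$

By approximation and lower semicontinuity, $(\mathrm L_s^*)$ extends to all $u_1,u_2\in L^2(V^*)$, and $(\mathrm L_s)$ extends to all such pairs with $u_1-u_2\in L^2(H)$.

*Zero initial value.* The function $S(u)-y_0$ is the solution for the set $K-y_0$, the initial value $0$ and the datum $u-Ay_0$. By the preceding paragraph, this shift affects none of the assertions. **From now on, $y_0=0\in K$.**

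*The whole time axis.* When convenient, we extend $u$ by zero, solve the EVI on $(0,\infty)$, and set $S(u)=0$ for $t<0$. Then $S:L^2(V^*)\to L^2(\mathbb R;V)$ is $1$-Lipschitz, $S(0)=0$, and (2.2) holds on $\mathbb R$. Let

$$X:=L^2(\mathbb R;V)\cap H^{1/2}(\mathbb R;H),\qquad\|z\|_X^2:=\int_{\mathbb R}\|\hat z\|_V^2+|\xi|\,\|\hat z\|_H^2\,d\xi,$$

where $\hat z$ is the unitary Fourier transform in time. By Plancherel's theorem, $b(w,z):=\int_{\mathbb R}\langle w'+Aw,z\rangle\,dt$ extends continuously from smooth functions to $X\times X$. We have

$$|b(w,z)|\le\|w\|_X\|z\|_X,\qquad b(z,z)=\|z\|^2_{L^2(\mathbb R;V)},\qquad\|z^\pm\|_X\le\|z\|_X,\tag{2.3}$$

the last inequality by the Slobodeckij formula. Moreover, $Uf\in X$ and $b(Uf,z)=\int\langle f,z\rangle\,dt$ for $f\in L^2(\mathbb R;V^*)$.

The negative assertions can be reduced to cones.

LEMMA 2.4. *If $(\mathrm L_s)$ or $(\mathrm L^*_s)$ holds for $K$, then it holds for $K_\infty$.*

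*Proof.* The sets $K/R$ decrease to $K_\infty$ as $R\to\infty$, so $K_\infty$ satisfies Assumption 2.1(iii). The solution map for $K/R$ is $u\mapsto S(Ru)/R$, which has the same Lipschitz constants as $S$.

Fix $u\in L^2(H)$, and let $y_R$ and $y_\infty$ be the solutions for $K/R$ and $K_\infty$. The family $\{y_R\}$ is bounded in $L^2(V)$, and its weak accumulation points take values in $K_\infty$. Testing the EVI for $y_R$ with $y_\infty$ gives
$$\|y_R-y_\infty\|^2_{L^2(V)}\le\int_0^T\langle y_\infty'+Ay_\infty-u,\,y_\infty-y_R\rangle\,dt.$$
By the EVI for $y_\infty$, the limit superior of the right-hand side is non-positive. Thus $y_R\to y_\infty$ in $L^2(V)$, and the claim follows by lower semicontinuity. $\square$

For a cone $K$, let $K^+:=\{\varphi\in V^*\mid\langle\varphi,v\rangle\ge0\ \forall v\in K\}$. Its elements are non-negative functionals that vanish on $V_0$. We fix $J:=[T/4,T/2]$ and a smooth non-decreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[T/4,\infty)$. The next lemma turns $(\mathrm L_s)$ into a bound for the linear operator $U$.

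LEMMA 2.5. *Let $K$ be a cone. Then $S(-\mu)=0$ for every $\mu\in L^2(V^*)$ with values in $K^+$. If $(\mathrm L_s)$ holds and $g=A^{-1}f$ with $0\le f\in H$, then $U$ maps*
$$\mathcal M_g:=\{\mu\in L^2(\mathbb R;V^*)\mid\mu\in K^+\text{ a.e.},\ \mu=0\text{ outside }J,\ U\mu\le\chi g\text{ on }(0,T)\}$$
*to a bounded subset of $H^s(H)$.*

*Proof.* The zero function satisfies the EVI with datum $-\mu$. Put $h:=\chi'g+\chi f\in L^2(H)$. For $\mu\in\mathcal M_g$, the function $w:=\chi g-U\mu$ is non-negative and thus takes values in $K$. It solves $w'+Aw=h-\mu$, $w(0)=0$. Hence $w=S(h-\mu)-S(-\mu)$, and $\|w\|_{H^s(H)}\le L\|h\|_{L^2(H)}$. $\square$

**3. A Counterexample for Every Constraint That Is Not Thin.** As in [4, Section 3], we make the constraint strongly active at a given time. The derivative need not jump at that time. We show that, if (T) fails, it can behave like a jump over arbitrarily many time scales.

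**THEOREM 3.1.** *Let $K$ be a cone that violates (T). Then there are $u,h\in L^2(V^*)$ such that, for $\tau\searrow0$, the quotients $(S(u+\tau h)-S(u))/\tau$ converge weakly in $L^2(V)$ to a function outside $H^{1/2}(H)$.*

Since $K$ and $K_\infty$ have the same lineality space, Theorem 3.1 and Lemma 2.4 show that $(\mathrm L^*_{1/2})$ implies (T).

For the construction, let $\{\varphi_n\}$ be dense in the intersection of $K^+$ with the unit ball of $V^*$, and put $\varphi:=\sum2^{-n}\varphi_n$. If $v\in K$ and $\langle\varphi,v\rangle=0$, then all of $K^+$ vanishes at $v$, so $-v\in K$ by the bipolar theorem. Thus $K\cap\varphi^\perp=V_0$. Set $t_0:=T/2$ and $u:=-\mathbf 1_{(t_0,T)}\varphi$.

Let $H_0$ be the closure of $V_0$ in $H$, let $P_0$ be the orthogonal projection onto $H_0$, and let $A_0$ be the self-adjoint operator in $H_0$ associated with the form $\langle A\cdot,\cdot\rangle$ on $V_0$. For $v\in H$, define

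$$w_v(t):=\begin{cases}\chi(t)\,e^{-(t_0-t)A}v,&t<t_0,\\ e^{-(t-t_0)A_0}P_0v,&t>t_0,\end{cases}\qquad h_v:=\begin{cases}w_v'+Aw_v,&t<t_0,\\0,&t>t_0.\end{cases}$$

Since $\int_0^\infty\|e^{-tA}v\|_V^2\,dt=\frac12\|v\|_H^2$, we have $h_v\in L^2(V^*)$.

LEMMA 3.2. *If $v\ge0$, then $\delta_\tau:=(S(u+\tau h_v)-S(u))/\tau\rightharpoonup w_v$ in $L^2(V)$.*

*Proof.* By Lemma 2.5 and positive homogeneity, $\delta_\tau=S(h_v+u/\tau)$, and (2.1) gives $\|\delta_\tau\|_{L^2(V)}\le\|h_v\|_{L^2(V^*)}$. On $(0,t_0)$, the function $w_v$ is non-negative and solves the unconstrained equation, so $\delta_\tau=w_v$ there. From (2.1) with $u_2=0$, we get
$$0\le\int_{t_0}^T\langle\varphi,\delta_\tau\rangle\,dt\le\tau\int_0^T\langle h_v,\delta_\tau\rangle\,dt\to0.$$
Every weak accumulation point $w$ therefore takes values in $K\cap\varphi^\perp=V_0$ on $(t_0,T)$. By (2.2), $\frac d{dt}(w,z)_H=\langle h_v-Aw,z\rangle$ on $(0,T)$ for all $z\in V_0$. In particular, $(w,z)_H$ is continuous at $t_0$. Thus, on $(t_0,T)$, $w$ solves the homogeneous Cauchy problem in the triple $V_0\hookrightarrow H_0\hookrightarrow V_0^*$ with initial value $P_0v$. This gives $w=w_v$. $\square$

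*Proof of Theorem 3.1.* Suppose that $w_v\in H^{1/2}(H)$ for all $v\ge0$. The map $v\mapsto w_v$ is linear and continuous from $H$ to $L^2(H)$. Splitting $v=v^++v^-$ and using the closed graph theorem, we find an $M$ with $\|w_v\|_{H^{1/2}(H)}\le M\|v\|_H$ for all $v\in H$.

Let $v\in V$ with $\|v\|_H=1$. Since $|v|_0=\|A_0^{-1/2}P_0v\|_H$, the spectral theorem yields
$$\|e^{-rA}v-v\|_H\le\sqrt r\,\|v\|_V,\qquad\|e^{-rA_0}P_0v\|_H\le|v|_0/\sqrt r.$$
Put $c:=\min(1/16,a_0T/4)$, $r_0:=16|v|_0^2$ and $r_1:=c\|v\|_V^{-2}\le T/4$. For $r,r'\in(r_0,r_1)$, we obtain $\|w_v(t_0-r)-w_v(t_0+r')\|_H\ge1/2$. If $r_0<r_1$, then

$$\int_{r_0}^{r_1}\!\!\int_{r_0}^{r_1}\frac{dr\,dr'}{(r+r')^2}=\log\frac{(r_0+r_1)^2}{4r_0r_1}\ge\log\frac{r_1}{4r_0},\tag{3.1}$$

with the value $\infty$ if $r_0=0$. Hence $r_1\le4e^{4M^2}r_0$, which is also true if $r_0\ge r_1$. This is (T) with $\kappa=8e^{2M^2}/\sqrt c$, a contradiction. $\square$

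REMARK 3.3. For $0\le v\in V$, we have $h_v\in L^2(H)$. Thus $(\mathrm L_{1/2})$ already forces $w_v\in H^{1/2}(H)$ for these $v$. By (3.1), the one-sided limits $v$ and $P_0v$ of $w_v$ at $t_0$ must then agree. Consequently, for any $K$, the estimate $(\mathrm L_{1/2})$ implies that $V_0$ is dense in $H$.

**4. Lipschitz Continuity and Directional Differentiability.** We begin with the elementary estimate behind Theorem 2.3(i).

PROPOSITION 4.1. *Let $u_1,u_2\in L^2(H)$, $h:=u_1-u_2$ and $w:=S(u_1)-S(u_2)$. Then*
$$\|w(\cdot+\varepsilon)-w\|^2_{L^2(\mathbb R;H)}\le80\,\varepsilon\,\|h\|^2_{L^2(V^*)}\qquad\forall\varepsilon>0.$$
*In particular, $(\mathrm L^*_s)$ holds for all $s<1/2$.*

*Proof.* Let $I$ be a bounded interval, and let $\theta\in L^2(I;V)$ satisfy $0\le\theta\le w^+$. Then $S(u_2)+\theta$ and $S(u_1)-\theta\ge\min(S(u_1),S(u_2))$ take values in $K$. Testing with these functions on $I$ gives

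$$\int_I(w',\theta)_H\,dr\le\int_I\langle h-Aw,\theta\rangle\,dr.\tag{4.1}$$

Take $I=(t,t+\varepsilon)$, $v_0:=w^+(t)$ and $v_1:=w^+(t+\varepsilon)$. Adding (4.1) for $\theta=(w-v_0)^+$ and for $\theta=w^+-(w-v_1)^+$, we obtain
$$\tfrac12\|v_1-v_0\|_H^2+\tfrac12\big(\|v_1\|_H^2-\|v_0\|_H^2\big)\le\int_I\|h-Aw\|_{V^*}\big(3\|w\|_V+\|v_0\|_V+\|v_1\|_V\big)\,dr.$$
After integration over $t\in\mathbb R$, the second term on the left vanishes, and the right-hand side is at most $10\varepsilon\|h\|^2_{L^2(V^*)}$. Exchanging $u_1$ and $u_2$ gives the same bound for $w^-$. $\square$

At $s=1/2$, condition (T) allows us to work with the linear equation (2.2) alone.

LEMMA 4.2. *Assume (T). Let $w\in L^2(\mathbb R;V)$ and $f\in L^2(\mathbb R;V^*)$ satisfy $\frac d{dt}(w,z)_H=\langle f,z\rangle$ for all $z\in V_0$. Then*
$$\int_{\mathbb R}|\xi|\,\|\hat w\|_H^2\,d\xi\le\kappa\,\|w\|_{L^2(\mathbb R;V)}\|f\|_{L^2(\mathbb R;V^*)}.$$

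*Proof.* Since $V_0$ is separable, $i\xi\hat w(\xi)$ and $\hat f(\xi)$ agree on $V_0$ for almost all $\xi$. Applying (T) to the real and imaginary parts of $\hat w(\xi)$ gives $|\xi|\|\hat w\|_H^2\le\kappa\|\hat w\|_V\|\hat f\|_{V^*}$. Now integrate. $\square$

Under (T), Lemma 4.2 and (2.2) imply

$$\|S(u_1)-S(u_2)\|_X\le\sqrt{1+2\kappa}\,\|u_1-u_2\|_{L^2(V^*)},\tag{4.2}$$

and hence $(\mathrm L^*_{1/2})$. For $u\in L^2(V^*)$ and $y:=S(u)\in X$, we may then define
$$\mathcal K:=\{z\in X\mid z=0\text{ on }(-\infty,0),\ z\in K\text{ a.e.}\},\qquad\mathcal R:=\mathbb R^+(\mathcal K-y),$$
$$\Lambda:=b(y,\cdot)-\int\langle u,\cdot\rangle\,dt\in X^*,\qquad\mathcal C:=\operatorname{cl}_X(\mathcal R)\cap\Lambda^\perp.$$

**THEOREM 4.3** (Characterization of the Derivative). *Assume (T), and let $u,h\in L^2(V^*)$. For $\tau\searrow0$, the quotients $\delta_\tau:=(S(u+\tau h)-S(u))/\tau$ converge strongly in $X$ to the unique solution of*

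$$\delta\in\mathcal C,\qquad b(\delta,z-\delta)\ge\int\langle h,z-\delta\rangle\,dt\quad\forall z\in\mathcal C.\tag{4.3}$$

*Proof.* We first note that

$$b(S(u),z-S(u))\ge\int\langle u,z-S(u)\rangle\,dt\qquad\forall z\in\mathcal K.\tag{4.4}$$

For $u\in L^2(H)$, this follows by testing with $y+\zeta(\cdot/n)(z-y)$ and letting $n\to\infty$, where $\zeta\in C_c^\infty(\mathbb R;[0,1])$ equals one near zero. The general case follows from (4.2). In particular, $\Lambda\ge0$ on $\mathcal R$.

Next, we show by the usual lattice argument [12, 15] that $\mathcal R\cap\Lambda^\perp$ is dense in $\mathcal C$. Let $z\in\mathcal C$ and $\mathcal R\ni z_n\to z$. The convex cone $\mathcal R$ contains all non-negative elements of $X$ that vanish for $t<0$. It also contains $z_n^-$, because $y+\tau z_n^-=\min(y,y+\tau z_n)$. Hence $\pm z_n^-\in\mathcal R$ and $\Lambda(z_n^-)=0$. By (2.3), $z_n^-\rightharpoonup z^-$ in $X$, so $\Lambda(z^-)=\Lambda(z^+)=0$. Thus $z^++z_n^-\in\mathcal R\cap\Lambda^\perp$ converges weakly to $z$, and Mazur's lemma gives the density.

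For $z\in\mathcal R\cap\Lambda^\perp$ and small $\tau$, we may test (4.4) for the datum $u+\tau h$ with $y+\tau z$. This yields
$$0\le\tfrac1\tau\Lambda(\delta_\tau)\le b(\delta_\tau,z)-\|\delta_\tau\|^2_{L^2(\mathbb R;V)}-\int\langle h,z-\delta_\tau\rangle\,dt.$$
By (4.2), $\{\delta_\tau\}\subset\mathcal R$ is bounded in $X$. Let $\tau_n\searrow0$ and $\delta_{\tau_n}\rightharpoonup\delta$ in $X$. Then $\delta\in\mathcal C$ and, by density,
$$\limsup_{n\to\infty}\|\delta_{\tau_n}\|^2_{L^2(\mathbb R;V)}\le b(\delta,z)-\int\langle h,z-\delta\rangle\,dt\qquad\forall z\in\mathcal C.$$
Hence $\delta$ solves (4.3), and the choice $z=\delta$ gives strong convergence in $L^2(\mathbb R;V)$. Two solutions of (4.3) satisfy $b(\delta-\tilde\delta,\delta-\tilde\delta)\le0$ and thus coincide. So the whole family converges.

Finally, (2.2) gives $\frac d{dt}(\delta_\tau-\delta,z)_H=-\langle A(\delta_\tau-\delta),z\rangle$ for $z\in V_0$. By Lemma 4.2, $\|\delta_\tau-\delta\|_X^2\le(1+\kappa)\|\delta_\tau-\delta\|^2_{L^2(\mathbb R;V)}\to0$. $\square$

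A directionally differentiable Lipschitz map is Hadamard directionally differentiable, so Theorem 2.3(ii) is proved.

**5. Exponents Larger Than One Half.** We now prove Theorem 2.3(iii). If $K=V$, then $(\mathrm L_1)$ is the maximal regularity estimate for the linear equation. For the converse, Lemma 2.4 and the inclusion $K_\infty\subset K$ allow us to assume the following.

ASSUMPTION 5.1 (for Section 5). *$K$ is a cone, $(\mathrm L_s)$ holds for some $s\in(1/2,1)$, and $g=A^{-1}f$ for a fixed $0\le f\in H$.*

We show that $g\in V_0$. The idea is to activate the constraint on many short time intervals and to halve their length repeatedly. Under $(\mathrm L_s)$, the resulting changes of the solution are summable, with a small sum. On the other hand, the constraint has no effect once the intervals have shrunk to points.

LEMMA 5.2. *There is a $C$ such that, for all $\mu\in\mathcal M_g$ and $\varepsilon>0$, the function $p=U\mu$ satisfies*

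$$\|p\|_X\le C,\qquad\|p(\cdot-\varepsilon)-p\|_X\le C\varepsilon^{s-1/2}.\tag{5.1}$$

*Proof.* The function $p$ vanishes for $t\le T/4$. For $t\ge T/2$, it equals $e^{-(t-T/2)A}p(T/2)$ with $0\le p(T/2)\le g$, so it is uniformly bounded in $H^1(3T/4,\infty;H)$. Together with Lemma 2.5, this shows that $U\mathcal M_g$ is bounded in $H^s(\mathbb R;H)$.

Since $U$ preserves non-negativity, $\mathcal M_g$ is stable under multiplication by measurable functions $\mathbb R\to[0,1]$. We apply this to $(1+\cos\lambda t)/2$ and $(1+\sin\lambda t)/2$ and obtain
$$\|U(e^{i\lambda t}\mu)\|_{H^s(\mathbb R;H)}\le C\qquad\forall\lambda\in\mathbb R,\ \mu\in\mathcal M_g.$$
By the spectral theorem, we may represent $A$ as multiplication by a function $a\ge a_0$ on some space $L^2(Y,d\omega)$. With the measure $d\rho:=|\hat\mu(\xi,\omega)|^2d\xi\,d\omega$, the last estimate implies
$$\int\frac{|\xi+\lambda|^{2s}}{(\xi+\lambda)^2+a^2}\,d\rho\le C\qquad\forall\lambda\in\mathbb R.$$
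Put $\sigma:=|\xi|+a$. For $N>0$ and $\lambda=2N$, the integrand is at least $N^{2s-2}/10$ on $\{\sigma\le N\}$. Hence $\rho(\{\sigma\le N\})\le CN^{2-2s}$. Summing over $N=2^ja_0$, $j\ge0$, we get
$$\|p\|_X^2\le2\int\frac{d\rho}\sigma\le C\sum_NN^{1-2s}\le C,$$
$$\|p(\cdot-\varepsilon)-p\|_X^2\le2\int\min(4,\varepsilon^2\sigma^2)\frac{d\rho}\sigma\le C\sum_N\min(1,\varepsilon^2N^2)N^{1-2s}\le C\varepsilon^{2s-1}.\qquad\square$$

The functions in the next lemma are variants of the capacitary potentials of parabolic potential theory, cf. [14].

LEMMA 5.3. *For every measurable $F\subset J$, there is a $p_F\in X$ that satisfies (5.1), with $C$ independent of $F$, and has the following properties:*

- (a) *$p_F-g\in V_0$ a.e. in $F$.*
- (b) *$b(p_F,z)\ge0$ for all $z\in X$ with $z\in K$ a.e. in $F$. In particular, $b(p_F,z)=0$ if $z\in V_0$ a.e. in $F$.*

*Proof.* Let $\Pi$ be the metric projection in $V$ onto the cone $-K$. Put $Qv:=v-\Pi v$ and $\Phi v:=AQv$. The map $\Phi:V\to V^*$ is monotone and Lipschitz, and the characterization of projections onto cones gives
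$$\Phi v\in K^+,\qquad\langle\Phi v,\Pi v\rangle=0,\qquad\langle\Phi v,v\rangle=\|Qv\|_V^2.$$
In particular, $Qv=A^{-1}\Phi v\ge0$. Thus $v^--\Pi v=\min(-\Pi v,Qv)\in K$, and so $\langle\Phi v,v^-\rangle\ge0$.

Let $h:=\chi'g+\chi f\ge0$ and $R>0$. The operators $A+R\mathbf 1_F(t)\Phi$ are measurable in $t$, uniformly Lipschitz and uniformly strongly monotone. By [16, Theorem 30.A], the problem
$$w'+Aw+R\,\mathbf 1_F\,\Phi w=h,\qquad w(0)=0,$$
therefore has a solution $w_R\in L^2(V)\cap H^1(V^*)$. Testing with $w_R^-$ gives $w_R\ge0$, and testing with $w_R$ gives $\int_F\|Qw_R\|_V^2\,dt\le C/R$.

For $\mu_R:=R\mathbf 1_F\Phi w_R$, we have $U\mu_R=\chi g-w_R$ on $(0,T)$, so $\mu_R\in\mathcal M_g$. By Lemma 5.2, $U\mu_R$ has a weak accumulation point $p_F\in X$ for $R\to\infty$, and $p_F$ satisfies (5.1). On $F$, both $g-U\mu_R=w_R$ and $Qw_R-w_R$ take values in $K$. Since $Qw_R\to0$ in $L^2(F;V)$, we obtain (a). Property (b) follows from $b(U\mu_R,z)=\int_F\langle\mu_R,z\rangle\,dt\ge0$. $\square$

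LEMMA 5.4. *If $F=G\cup(G+\varepsilon)\subset J$ with $G$ measurable, then $\|p_F-p_G\|^2_{L^2(\mathbb R;V)}\le C\varepsilon^{s-1/2}$.*

*Proof.* Write $p:=p_F$, $q:=p_G$ and $q_\varepsilon:=q(\cdot-\varepsilon)$. By (a), $q-p\in V_0$ on $G$ and $q_\varepsilon-p\in V_0$ on $G+\varepsilon$. Therefore,
$$\max(q,q_\varepsilon)-p=q-p+(q_\varepsilon-q)^+$$
takes values in $K$ on all of $F$. Property (b) gives $b(p,p-q)\le b(p,(q_\varepsilon-q)^+)$ and $b(q,p-q)=0$. By (2.3) and (5.1),
$$\|p-q\|^2_{L^2(\mathbb R;V)}=b(p-q,p-q)\le\|p\|_X\|q_\varepsilon-q\|_X\le C\varepsilon^{s-1/2}.\qquad\square$$

*Proof of Theorem 2.3(iii).* Let $n\in\mathbb N$ and $\ell:=T/(4n)$, and put
$$Z:=\{T/4+j\ell\mid0\le j<n\},\qquad F_k:=Z+[0,2^{-k}\ell].$$
Then $F_0=J$ and $F_{k-1}=F_k\cup(F_k+2^{-k}\ell)$. Lemma 5.4 and a geometric series give

$$\|p_J-p_{F_k}\|_{L^2(\mathbb R;V)}\le C\ell^{(2s-1)/4}\tag{5.2}$$

with $C$ independent of $k$ and $n$. Let $\theta\in H^{1/2}(\mathbb R)$ equal one near $Z$. For large $k$, we have $p_{F_k}-\theta g\in V_0$ on $F_k$, and hence
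$$\|p_{F_k}\|^2_{L^2(\mathbb R;V)}=b(p_{F_k},p_{F_k})=b(p_{F_k},\theta g)\le C\|\theta\|_{H^{1/2}(\mathbb R)}.$$
Finite sets have zero $H^{1/2}(\mathbb R)$-capacity, so the right-hand side can be made arbitrarily small. Thus $p_{F_k}\to0$ in $L^2(\mathbb R;V)$.

Letting first $k\to\infty$ and then $n\to\infty$ in (5.2) yields $p_J=0$. By (a), $g\in V_0$. The functions $A^{-1}f$ with $0\le f\in H$ span a dense subspace of $V$, and $V_0$ is closed. Hence $V_0=K=V$. $\square$

**6. Obstacles on Porous Sets.** It remains to interpret (T) for the heat equation.

ASSUMPTION 6.1 (for Section 6). *$\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $H=L^2(\Omega)$, $V=H^1(\Omega)$, $\langle Av,z\rangle=(v,z)_{H^1}$, the set $E\subset\overline\Omega$ is compact, and*
$$K=\{v\in V\mid v\ge0\text{ q.e. on }E\}.$$

Here, "q.e." refers to the quasi-continuous representative of an $H^1(\mathbb R^d)$-extension of $v$. The choices $E=\overline\Omega$ and $E=\partial\Omega$ give the classical obstacle problem and the Signorini problem. The space $V_0$ consists of the functions that vanish q.e. on $E$.

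Recall that $v\in H^1(\mathbb R^d)$ belongs to $H_0^1(D)$, $D$ open, if and only if it vanishes q.e. outside $D$ [8, Theorem 4.5]. We write $\lambda_1(D)$ for the first Dirichlet eigenvalue of $-\Delta$, with $\lambda_1(\emptyset)=\infty$. The set $E$ is *porous* if there is a $c>0$ such that every ball of radius $r$ in $\mathbb R^d$ contains a ball of radius $cr$ disjoint from $E$.

**THEOREM 6.2.** *The constraint is thin, and hence $(\mathrm L^*_{1/2})$ holds, if and only if*

$$\sup\big\{r^2\lambda_1(B_r(x)\setminus E)\mid B_r(x)\subset\Omega\big\}<\infty.\tag{6.1}$$

*The constant $\kappa$ can be bounded in terms of $\Omega$ and this supremum.*

*Proof.* Assume (6.1), and extend $v\in V$ boundedly to $H^1(\mathbb R^d)$. For $0<r\le1$, cover $\overline\Omega$ by balls $B_j$ of radius $r$ with centers in $\overline\Omega$ and bounded overlap. Since $\Omega$ is Lipschitz, each $B_j\cap\Omega$ contains a ball of radius comparable to $r$. Hence there are $0\le\phi_j\in H_0^1((B_j\cap\Omega)\setminus E)$ with
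$$\int\phi_j\,dx=r^d,\qquad\|\nabla\phi_j\|_{L^2}\le Cr^{-1}\|\phi_j\|_{L^2}.$$
Nash's inequality $\|\phi\|_{L^2}^{2+4/d}\le C\|\nabla\phi\|_{L^2}^2\|\phi\|_{L^1}^{4/d}$ gives $\|\phi_j\|^2_{L^2}\le Cr^d$. By Poincaré's inequality, the weighted means $c_j:=r^{-d}(v,\phi_j)_H$ therefore satisfy $\|v-c_j\|_{L^2(B_j)}\le Cr\|\nabla v\|_{L^2(B_j)}$.

Put $N^2:=r^d\sum c_j^2$ and $\phi:=\sum c_j\phi_j\in V_0$. Then $(v,\phi)_H=N^2$ and $\|\phi\|_V\le CN/r$, so $N\le C|v|_0/r$. Altogether,
$$\|v\|_H\le C\big(r\|v\|_V+r^{-1}|v|_0\big)\qquad\forall r\in(0,1].$$
Since $|v|_0\le\|v\|_V$, taking the infimum over $r$ gives (T).

Conversely, assume (T), and let $B_r=B_r(x)\subset\Omega$. Choose $v\in C_c^\infty(B_{r/2})$ with $\|v\|_H=1$ and $\|v\|_V\le C/r$. Then $|v|_0\ge cr$, so there is a $\phi\in V_0$ with $\|\phi\|_V\le1$ and $m:=\|\phi\|_{L^2(B_{r/2})}\ge cr$. Poincaré's inequality gives $\|\phi\|_{L^2(B_r)}\le C(m+r)\le Cm$. Let $\eta\in C_c^\infty(B_r)$ be a standard cut-off function equal to one on $B_{r/2}$. Then $\eta\phi\in H_0^1(B_r\setminus E)$, $\|\eta\phi\|_{L^2}\ge m$, and $\|\nabla(\eta\phi)\|_{L^2}\le1+Cm/r\le Cm/r$. This proves (6.1). $\square$

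COROLLARY 6.3. *If $E$ is porous, then the constraint is thin. The converse holds if $d=1$, or if $d=2$ and $E$ is connected.*

*Proof.* Porosity implies (6.1) by the domain monotonicity of $\lambda_1$. For the converse, we may assume that $E$ has more than one point. In both cases,
$$\|\phi\|_{L^2(B_\varrho(x))}\le C\varrho\|\nabla\phi\|_{L^2(B_\varrho(x))}$$
holds for all $x\in E$, all $\varrho<\operatorname{diam}(E)/2$, and all smooth $\phi$ vanishing on $E$. For $d=2$, this follows by integration over the circles around $x$, each of which meets $E$.

Suppose that $E$ is not porous. Then, for every small $\varepsilon$, there is a ball of some radius $r\le C$ all of whose points lie within distance $\varepsilon r$ of $E$. As $E\subset\overline\Omega$ and $\Omega$ is Lipschitz, it contains a ball $B\subset\Omega$ of radius $cr$, with $c$ independent of $\varepsilon$. Covering $B$ with bounded overlap by balls of radius $2\varepsilon r$ centered in $E$ gives $\lambda_1(B\setminus E)\ge c(\varepsilon r)^{-2}$. Thus (6.1) fails. $\square$

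For instance, Theorem 4.3 applies to obstacles on the Koch curve and on the Sierpiński carpet. In one dimension, porosity is necessary even for the weaker estimate considered in [4].

**THEOREM 6.4.** *If $\Omega=(0,1)$, then $(\mathrm L_{1/2})$, $(\mathrm L^*_{1/2})$ and the porosity of $E$ are equivalent.*

*Proof.* It remains to show that $(\mathrm L_{1/2})$ implies porosity. Lemmas 2.4 and 2.5 with $f=g=1$ give

$$\|U\mu\|_{H^{1/2}(H)}\le C\|U\mu\|_{L^\infty((0,T)\times\Omega)}\tag{6.2}$$

for all $\mu\in L^2(\mathbb R;V^*)$ that take values in $K^+$ and vanish outside $J$.

Suppose that $E$ is not porous, and let $n$ be large. There is an interval whose $n^2+2$ equal parts all meet $E$. The union of $n$ consecutive inner parts is an interval $I\subset[0,1]$ of length $\ell\le1/n$. Choose a point $x_i\in E$ in each of these $n$ parts, put $\varepsilon:=\ell/n$, and define $\nu\in K^+$ by $\langle\nu,v\rangle:=\varepsilon\sum_iv(x_i)$.

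The reflection formula for the Neumann heat kernel gives, for $0<t\le T$,
$$0\le e^{-tA}\nu\le C\min\Big(1+\frac\varepsilon{\sqrt t},\frac\ell{\sqrt t}\Big),\qquad|\partial_te^{-tA}\nu|\le C\ell t^{-3/2}.$$
It also gives $e^{-tA}\nu\ge c$ on $I$ for $\varepsilon^2\le t\le\ell^2$, since at least $\sqrt t/\varepsilon$ of the $x_i$ then lie within distance $2\sqrt t$ of any point of $I$. The response $q:=U(\varepsilon^{-2}\mathbf 1_{(0,\varepsilon^2)}\nu)$ to a single pulse therefore vanishes for $t\le0$ and satisfies, with constants independent of $n$,

- $0\le q\le C$ for $t\le T$,
- $q\le C\ell t^{-1/2}$ and $|q'|\le C\ell t^{-3/2}$ for $2\varepsilon^2\le t\le T$,
- $q\ge c$ on $I$ for $2\varepsilon^2\le t\le\ell^2$.

We repeat the pulse at the times $t_k:=T/4+k\ell$, $0\le k<N:=\lfloor T/(4\ell)\rfloor$. This defines a $\mu$ that is admissible in (6.2), and on $(0,T)$,
$$U\mu=\sum_kq(\cdot-t_k)\le C+C\sum_{j=1}^N\ell(j\ell)^{-1/2}\le C.$$
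On $(t_k-\ell^2,t_k+\ell^2)$, the later pulses do not contribute. The sum of the earlier ones varies in time by at most $C\ell^2\sum_j\ell(j\ell)^{-3/2}\le C\ell^{3/2}$. For large $n$, we thus have
$$U\mu(t_k+r')-U\mu(t_k-r)\ge c/2\quad\text{on }I\qquad\forall r,r'\in(2\varepsilon^2,\ell^2).$$
By (3.1), $\|U\mu\|^2_{H^{1/2}(H)}\ge\frac14c^2N\ell\log(n^2/8)$. Since $N\ell\to T/4$, this contradicts (6.2). $\square$

The equivalence of the two estimates does not extend to all dimensions.

EXAMPLE 6.5. *For $\Omega=B_2(0)\subset\mathbb R^3$, there is a compact set $E$ for which $(\mathrm L_{1/2})$ holds and $(\mathrm L^*_{1/2})$ fails.*

For $n\ge1$, let $x_n:=2^{-n}e_1$, and consider the disjoint balls $D_n:=B_{2^{-n-2}}(x_n)$. Given numbers $\ell_n$ with $0<3\ell_n\le2^{-n-2}$, put
$$E_n:=x_n+\ell_n\{x\in\overline{B_1(0)}\mid x\cdot e_1\in\mathbb Z/n\},\qquad E:=\{0\}\cup\bigcup_nE_n.$$
Since $\ell_n^2\lambda_1(B_{\ell_n}(x_n)\setminus E)\ge\pi^2n^2$, the estimate $(\mathrm L^*_{1/2})$ fails. Each $E_n$ alone is porous with a constant depending only on $n$. By Theorem 6.2, it satisfies (T) with some $\kappa_n\ge1$ independent of $\ell_n$. We choose the $\ell_n$ such that $\sum\sqrt{\kappa_n\ell_n}<\infty$.

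Let $w=S(u_1)-S(u_2)$ and $h=u_1-u_2$ with $\|h\|_{L^2(H)}=1$. Using (4.1) with $\theta=(w-U|h|)^+$, and then exchanging $u_1$ and $u_2$, gives $|w|\le U|h|$. The standard bound $\|e^{-tA}\|_{L^2\to L^\infty}\le C(1+t^{-3/4})e^{-t}$, see [6], now implies $\|w\|_{L^2(\mathbb R;L^\infty)}\le C$. Next, use (4.1) in the same way with $\theta=\zeta^2w^+$, where $\zeta$ is a spatial cut-off function. This yields the Caccioppoli estimate
$$\int\|w\|^2_{H^1(B_{2\ell_n}(x_n))}\,dt\le C\int\ell_n^{-2}\|w\|^2_{L^2(B_{3\ell_n}(x_n))}+\ell_n^2\|h\|_H^2\,dt\le C\ell_n.$$

Let $\eta_n\in C_c^\infty(B_{2\ell_n}(x_n))$ be standard cut-off functions equal to one on $B_{\ell_n}(x_n)$, and put $\eta_0:=1-\sum\eta_n$. The inequalities of Hölder and Sobolev give
$$\|z\nabla\eta_n\|_{L^2}\le C\|z\|_{L^6(D_n)}\le C\big(\|\nabla z\|_{L^2(D_n)}+\|z/|x|\|_{L^2(D_n)}\big).$$
By Hardy's inequality, the $\eta_n$, $n\ge0$, are thus uniformly bounded multipliers on $V$. Define $f_n$ by $\langle f_n,z\rangle:=\langle h-Aw,\eta_nz\rangle$.

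For $n\ge1$, the above estimates and $\|\eta_nz\|_H\le C\ell_n\|z\|_V$ show that
$$\|\eta_nw\|_{L^2(\mathbb R;V)}+\|f_n\|_{L^2(\mathbb R;V^*)}\le C\sqrt{\ell_n}.$$
If $z\in V$ vanishes q.e. on $E_n$, then $\eta_nz\in V_0$, and (2.2) gives $\frac d{dt}(\eta_nw,z)_H=\langle f_n,z\rangle$. Lemma 4.2 for the set $E_n$ yields $\|\eta_nw\|_X\le C\sqrt{\kappa_n\ell_n}$. Since the origin has capacity zero, $\eta_0z\in V_0$ for all $z\in V$. Lemma 4.2 for the unconstrained case therefore yields $\|\eta_0w\|_X\le C$. Summation gives $\|w\|_X\le C$, which proves $(\mathrm L_{1/2})$.

**7. Concluding Remarks and Open Questions.** The different behavior found in [4] and [9] is governed by the single inequality (T). For the heat equation, it asks that the obstacle leave room at every location and every scale. It is not a condition on measure or Hausdorff dimension, as the Cantor set and the set $\{0\}\cup\{1/n\}$ show.

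We have not characterized the weaker estimate $(\mathrm L_{1/2})$ in dimensions $d\ge2$. By Remark 3.3, it requires $E$ to be a Lebesgue null set. Condition (6.1) is sufficient but, by Example 6.5, not necessary for $d=3$. We also do not know whether Theorem 2.3 holds for non-symmetric or time-dependent operators, since Sections 3 and 5 rely on the spectral theorem.
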